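# A Short Regret Analysis for Multiple-play Bandits with Prioritized Arm Capacity Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main result of Xie et al. (2025), the instance independent and instance dependent regret upper bounds for multiple-play bandits with prioritized capacity sharing. Each suboptimal round is charged to the least pulled arm that it uses. The $j$-th round charged to an arm then costs at most $C/\sqrt j$ for an explicit $C$, and one sum yields both bounds. The original statements need two corrections: they fail for large movement costs, and the instance dependent one also fails for large reward means. We exhibit both failures. We prove the corrected bounds for every instance, with smaller constants and no dependence on the maximum capacity, and we recover the original inequalities verbatim when costs and means are normalized.

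## 1 Introduction

In a multiple-play bandit, a decision maker distributes $K$ plays over $M$ arms in each of $T$ rounds and learns from the rewards. Xie et al. (2025) introduced a variant called MSB-PRS, in which arms have random capacities, plays are served in order of priority, and assignments carry movement costs. Their main result (Theorems 7 and 8 there) bounds the regret of an upper confidence bound (UCB) algorithm, `MSB-PRS-ApUCB`.

Their proof sorts allocations into dyadic groups by utility gap. It argues through an auxiliary instance that each group is selected rarely, and then sums over the groups. The instance independent bound takes a second summation with a tuned cutoff. This paper shows that the groups, the auxiliary instance and the cutoff can all be dropped.

### 1.1 Contributions

**One proof for both bounds.** With high probability, a round costs at most $C/\sqrt n$, where $n$ counts the earlier pulls of the least pulled arm used in that round. If $J_m$ suboptimal rounds are charged to arm $m$, their total cost is therefore at most $2C\sqrt{J_m}$. The inequality $\sum_m J_m\le T$ gives the instance independent bound. The inequality $\Delta\le C/\sqrt{J_m}$, where $\Delta$ is the smallest positive gap, gives the instance dependent bound (Theorem 4). The only outside tools are the inequalities of Hoeffding and Ville, the Cauchy–Schwarz inequality and the rearrangement inequality.

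**Correct statements at full strength.** The original proof bounds the loss of a round by $K\mu_{\max}$ in its Step IV, and it drops a factor $(\mu_{\max}+1)^2$ in its Step V. Proposition 1 shows that these steps make the stated bounds false in general. Corollary 5 gives the corrected bounds for all instances, and the stated bounds under normalization.

## 2 Related Work

Anantharam et al. (1987) formulated the multiple-play bandit. Chen and Xie (2022) and Wang et al. (2022) allowed several plays to share an arm. Xie et al. (2025) combined priorities with random capacities observed only on pulled arms. We know of no other proof of their upper bounds, and we use none of their lemmas.

Our argument is closest to the analyses of Gai et al. (2012) and Chen et al. (2013, 2016) for combinatorial bandits. Charging a suboptimal round to one under-sampled arm is their idea. Chen et al. then order the suboptimal actions by gap and integrate a sampling threshold over the gap levels. Kveton et al. (2015) used a cascade of events and a tuned split into small and large gaps. Wang and Chen (2017) used reverse amortization with a free threshold for each arm. The last two methods give a better dependence on $K$ in their own settings. We sum over the successive charges of an arm instead, which requires no ordering of actions and no threshold.

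The other ingredients are also known. Summing $1/\sqrt j$ and applying Cauchy–Schwarz is the usual route to instance independent bounds (e.g., Jaksch et al. 2010). Gutowski et al. (2026) apply Cauchy–Schwarz to selected rounds to obtain a gap dependent bound for slate selection. Requiring optimism only at the optimal action is standard (Lattimore and Szepesvári 2020, Chapter 7). Lemma 3 is the normal mixture bound of Robbins (1970); see also Abbasi-Yadkori et al. (2011) and Maillard (2017). Krishnamurthy (2025) gives a minimal template for single-play UCB proofs, which does not cover instance independent bounds. Our contribution is the short argument assembled from these ingredients, together with the corrected statements.

## 3 MSB-PRS Model

### 3.1 Model Setting

Write $[N]\triangleq\{1,\dots,N\}$ and let $T\ge2$.

**Arms.** In each round, arm $m\in[M]$ has a random capacity $D_m\in[d_{\max}]$. Each unit of capacity carries a random reward $R_m$ with mean $\mu_m>0$. Rewards are $\sigma$-subgaussian, meaning that $\mathbb E e^{x(R_m-\mu_m)}\le e^{\sigma^2x^2/2}$ for all real $x$. All draws are independent, and their laws do not change over time. Set $P_{m,d}\triangleq\mathbb P[D_m\ge d]$ for $d\in[K]$, and $\mu_{\max}\triangleq\max_m\mu_m$.

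**Plays.** The plays have known weights $\alpha_1\ge\dots\ge\alpha_K>0$. Sending play $k$ to arm $m$ has a known cost $c_{k,m}\in[0,\infty]$, and an infinite cost forbids the assignment. Let $\mathcal A\subseteq[M]^K$ be the set of action profiles with finite cost, assumed nonempty.

**Sharing and feedback.** Under $\boldsymbol a\in\mathcal A$, the plays on each arm are ranked by decreasing weight, with ties broken by index. Let $\ell_k(\boldsymbol a)$ be the rank of play $k$. If this rank is at most the capacity of arm $a_k$, the play earns $\alpha_k$ times a fresh draw of $R_{a_k}$. The decision maker sees these rewards and the capacity of every pulled arm.

### 3.2 Problem Formulation

The expected utility of a profile is

$$
U(\boldsymbol a;\boldsymbol\mu,\boldsymbol P)\triangleq\sum_{k\in[K]}\big(\alpha_k\,\mu_{a_k}P_{a_k,\ell_k(\boldsymbol a)}-c_{k,a_k}\big),\tag{1}
$$

abbreviated to $U(\boldsymbol a)$. Fix a maximizer $\boldsymbol a^*$, and call $U(\boldsymbol a^*)-U(\boldsymbol a)$ the gap of $\boldsymbol a$. Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest positive gaps in $\mathcal A$. (If there is no positive gap, the regret is zero.) Let $r_t$ be the gap of the profile $\boldsymbol a^{(t)}$ chosen in round $t$. The regret is $\mathrm{Reg}_T\triangleq\mathbb E\sum_{t=1}^T r_t$.

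**The algorithm.** At the start of a round, let $n_m$ be the number of earlier rounds in which arm $m$ was pulled. Let $\tilde n_m$ be the number of rewards it has produced. Capacities are at least one, so $n_m\le\tilde n_m<KT$. Let $\hat\mu_m$ and $\hat P_{m,d}$ be the empirical averages of its unit rewards and of its indicators $\mathbf 1\{D_m\ge d\}$. For $\delta\in(0,1)$ define

$$
\rho(j,\delta)\triangleq\frac1j\sqrt{2(j+1)\ln\frac{\sqrt{j+1}}{\delta}}.
$$

Since $j+1\le 2j$, we have

$$
\rho(j,\delta)\le\sqrt{6\ln(KT)/j}\qquad\text{for }1\le j<KT,\ \ \delta\ge 1/(KT).\tag{2}
$$

With the confidence parameter $1/T$ used by Xie et al., `MSB-PRS-ApUCB` sets

$$
\bar\mu_m=\hat\mu_m+\sigma\rho(\tilde n_m,1/T),\qquad
\bar P_{m,d}=\hat P_{m,d}+\lambda_m,\qquad
\lambda_m=\min\{1,\tfrac12\rho(n_m,1/T)\}.
$$

It selects a profile in $\mathcal A$ maximizing $\mathrm{UCB}(\boldsymbol a)\triangleq U(\boldsymbol a;\bar{\boldsymbol\mu},\bar{\boldsymbol P})$, using the oracle of Section 5.1. An arm that has never been pulled has $\bar\mu_m=+\infty$. As long as some profile in $\mathcal A$ uses such an arm, the algorithm selects a profile that does.

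**The stated bounds.** Put

$$
G\triangleq\alpha_1(\mu_{\max}+1)(2\sigma+1)K\sqrt{MT\ln KT},\qquad
H\triangleq MK^2\alpha_1^2(2\sigma+1)^2\,\frac{\ln KT}{\Delta}.
$$

Theorems 7 and 8 of Xie et al. (2025) assert, respectively, that

$$
\mathrm{Reg}_T\le 2M(1+d_{\max})K\mu_{\max}+36\,G,\tag{3}
$$

$$
\mathrm{Reg}_T\le 2M(1+d_{\max})K\mu_{\max}+96\,H.\tag{4}
$$

## 4 Limits of the Stated Bounds

We first identify two changes that any correct version of (3) and (4) must make.

**Proposition 1.** *Consider `MSB-PRS-ApUCB` with $K=d_{\max}=\alpha_1=\sigma=1$.*

*(i) For $T\ge M\ge2$, there are instances with $\mu_{\max}=1$ and arbitrarily large $\Delta_{\max}$ on which $\mathrm{Reg}_T\ge(M-1)\Delta_{\max}$. Both (3) and (4) fail on such instances.*

*(ii) For every value of $\mu_{\max}$, there is a two-arm instance with zero costs on which $\mathrm{Reg}_T\ge\mu_{\max}^2\ln T/(18\Delta)$ for all large $T$. For $\mu_{\max}=300$, this contradicts (4).*

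The first failure occurs because the algorithm tries every arm, whatever the cost. The second occurs because the capacity bonus $\lambda_m$ is multiplied by the reward mean.

## 5 Analysis of the Learning Algorithm

### 5.1 Computation Oracle

The oracle `MSB-PRS-OffOpt` matches plays to slots $(m,j)\in[M]\times[K]$. Play $k$ may take slot $(m,j)$ if $c_{k,m}<\infty$ and $j\le|\{k':\alpha_{k'}\ge\alpha_k\}|$. That edge has weight $\alpha_k\bar\mu_m\bar P_{m,j}-c_{k,m}$. The oracle finds a heaviest matching among those covering all plays, and sends each play to the arm of its slot.

**Lemma 2.** *If $0\le\bar\mu_m<\infty$ for every arm used by some profile in $\mathcal A$, then the oracle returns a maximizer of $\mathrm{UCB}$ over $\mathcal A$.*

### 5.2 Regret Upper Bounds

The following standard lemma is the only concentration bound we need.

**Lemma 3.** *Let $Y_1,Y_2,\dots$ be i.i.d. and $s$-subgaussian with mean $y$. With probability at least $1-\delta$,*

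$$
\Big|\frac1j\sum_{i=1}^jY_i-y\Big|\le s\,\rho(j,\delta)\qquad\text{for all }j\ge1.
$$

Our main theorem contains both regret bounds.

**Theorem 4.** *Let $C\triangleq(4\sigma+\mu_{\max})\sqrt{6\ln KT}\,\sum_k\alpha_k$. On every instance of MSB-PRS, `MSB-PRS-ApUCB` satisfies*

$$
\mathrm{Reg}_T\le 4M\Delta_{\max}+\min\Big\{2C\sqrt{MT},\ \frac{2MC^2}{\Delta}\Big\}.
$$

The costs cancel when the index of a profile is compared with its utility. What remains is a sum of $K$ estimation errors, each controlled by the least pulled arm of the profile. The charging argument of Section 1.1 then finishes the proof.

**Corollary 5.** *(i) On every instance,*

$$
\mathrm{Reg}_T\le4M\Delta_{\max}+\min\{10\,G,\ 48(\mu_{\max}+1)^2H\}.
$$

*(ii) Suppose that $\Delta_{\max}\le K\mu_{\max}$, or that every finite cost is at most $\alpha_1\mu_{\max}$. Then (3) holds. If also $\mu_{\max}\le2$, then (4) holds.*

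Since $4M\le2M(1+d_{\max})$, part (i) implies (3) and (4) with their two corrections: the loss per round $K\mu_{\max}$ becomes $\Delta_{\max}$, and (4) regains the factor $(\mu_{\max}+1)^2$. Part (ii) covers the normalization implicit in the original proof. It also covers the default parameters of the original experiments.

**Discussion on tightness.** By Proposition 1, the term of order $M\Delta_{\max}$ and the quadratic dependence on $\mu_{\max}$ are both necessary for this algorithm. We do not revisit the lower bounds of Xie et al., and we do not close the gap in $K$ that they leave open.

## 6 Conclusion

Both regret upper bounds for MSB-PRS follow from a bound on one round and a single sum over the rounds charged to each arm. This argument proves the corrected bounds on every instance and the originally stated bounds on normalized instances.

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. In *NeurIPS*.

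Anantharam, V.; Varaiya, P.; and Walrand, J. 1987. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Transactions on Automatic Control* 32(11): 968–976.

Chen, J.; and Xie, H. 2022. An online learning approach to sequential user-centric selection problems. In *AAAI*.

Chen, W.; Wang, Y.; and Yuan, Y. 2013. Combinatorial multi-armed bandit: General framework and applications. In *ICML*.

Chen, W.; Wang, Y.; Yuan, Y.; and Wang, Q. 2016. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *JMLR* 17.

Gai, Y.; Krishnamachari, B.; and Jain, R. 2012. Combinatorial network optimization with unknown variables. *IEEE/ACM Transactions on Networking* 20(5): 1466–1478.

Gutowski, N.; Chhel, F.; Letard, A.; and Lamprier, S. 2026. Top-$k$ Pareto bandits: Hypervolume regret for multi-objective slate selection. arXiv:2607.26273.

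Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58: 13–30.

Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal regret bounds for reinforcement learning. *JMLR* 11.

Krishnamurthy, V. 2025. Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem. arXiv:2512.18409.

Kveton, B.; Wen, Z.; Ashkan, A.; and Szepesvári, C. 2015. Tight regret bounds for stochastic combinatorial semi-bandits. In *AISTATS*.

Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Maillard, O.-A. 2017. Basic concentration properties of real-valued distributions. Lecture notes.

Robbins, H. 1970. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41: 1397–1409.

Ville, J. 1939. *Étude critique de la notion de collectif*. Gauthier-Villars.

Wang, Q.; and Chen, W. 2017. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In *NeurIPS*.

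Wang, X.; Xie, H.; and Lui, J. C. S. 2022. Multiple-play stochastic bandits with shareable finite-capacity arms. In *ICML*.

Xie, H.; Gu, H.; Huang, Y.; Tan, T.; and Lian, D. 2025. Multiple-play stochastic bandits with prioritized arm capacity sharing. arXiv:2512.21626.

## Appendix

### Proof of Lemma 2

Each $\boldsymbol a\in\mathcal A$ gives an allowed matching $k\mapsto(a_k,\ell_k(\boldsymbol a))$ of weight $\mathrm{UCB}(\boldsymbol a)$.

Conversely, take a matching that covers all plays. On each arm, move its plays into the first slots and then sort them by priority. The costs do not change. Since $\bar\mu_m\bar P_{m,j}$ is nonincreasing in $j$, neither operation lowers the weight, the second by the rearrangement inequality. So the profile induced by a heaviest matching has index at least the weight of that matching, which is at least $\max_{\boldsymbol a}\mathrm{UCB}(\boldsymbol a)$. ∎

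### Proof of Lemma 3

The case $s=0$ is trivial. Otherwise let $S_j=\sum_{i\le j}(Y_i-y)/s$. For each real $x$, the process $e^{xS_j-x^2j/2}$ is a nonnegative supermartingale starting at $1$. So is its average over a standard normal $x$, which equals

$$
Z_j=(j+1)^{-1/2}\exp\Big(\frac{S_j^2}{2(j+1)}\Big).
$$

Ville's inequality (Ville 1939) states that any such process satisfies $\mathbb P[\exists j:Z_j\ge1/\delta]\le\delta$. The inequality $Z_j<1/\delta$ rearranges to $|S_j|/j<\rho(j,\delta)$. ∎

### Proof of Proposition 1

**(i)** Let every reward equal $1$. Let arm $1$ have cost $0$ and every other arm have cost $c$, so that $\Delta=\Delta_{\max}=c$. The first $M$ rounds pull each arm once, so $\mathrm{Reg}_T\ge(M-1)c$. The right sides of (3) and (4) stay bounded as $c\to\infty$.

**(ii)** Let the two arms have constant rewards $3u$ and $2u$, so that $\mu_{\max}=3u$ and $\Delta=u$. Suppose arm $2$ is pulled at most $\frac12\ln T$ times. Whenever $n_2\ge1$, we have $\rho(n_2,1/T)^2\ge2\ln T/n_2\ge4$, so $\lambda_2=1$. Hence the index of arm $2$ is always at least $4u$.

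By (2), once $n_1\ge T/2$ the index of arm $1$ is $3u+o(1)$ as $T\to\infty$. For large $T$, arm $1$ is therefore pulled at most $T/2+1$ times. The total number of pulls is then less than $T$, a contradiction. Thus

$$
\mathrm{Reg}_T\ge\frac u2\ln T=\frac{\mu_{\max}^2\ln T}{18\Delta}.
$$

For $u=100$ this is $50\ln T$, while the right side of (4) is $2400+17.28\ln T$. ∎

### Proof of Theorem 4

**Step I: The good event.** For each arm, draw in advance an i.i.d. sequence of rewards and an i.i.d. sequence of capacities, and reveal their entries in order as they are observed. This does not change the law of the process. Hoeffding's lemma (Hoeffding 1963) states that a variable with values in $[0,b]$ is $b/2$-subgaussian. For each arm $m$, apply Lemma 3 to:

- (a) the rewards, with $\delta=1/T$;
- (b) the variables $\sum_{k:a_k^*=m}\alpha_k\mathbf 1\{D_m\ge\ell_k(\boldsymbol a^*)\}$, with $s=\frac12\sum_{k:a_k^*=m}\alpha_k$ and $\delta=1/T$;
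- (c) the indicators $\mathbf 1\{D_m\ge d\}$, for each $d\in[K]$, with $s=\frac12$ and $\delta=1/(KT)$.

The event $\mathcal E$ on which all these bounds hold has probability at least $1-3M/T$. Write $w_m\triangleq\sqrt{6\ln(KT)/n_m}$. On $\mathcal E$, in every round and for every arm with $n_m\ge1$,

$$
0\le\bar\mu_m-\mu_m\le2\sigma w_m,\tag{5}
$$

$$
\sum_{k:a_k^*=m}\alpha_k\bar P_{m,\ell_k(\boldsymbol a^*)}\ \ge\sum_{k:a_k^*=m}\alpha_kP_{m,\ell_k(\boldsymbol a^*)},\tag{6}
$$

$$
\bar P_{m,d}-P_{m,d}\le w_m\qquad\text{for all }d\in[K].\tag{7}
$$

Here (5) follows from (a), (2) and $\tilde n_m\ge n_m$. Inequality (6) follows from (b) if $\lambda_m<1$, and it is immediate if $\lambda_m=1$. For (7), both $\hat P_{m,d}-P_{m,d}$ and $\lambda_m$ are at most $w_m/2$, by (c) and (2).

**Step II: One round.** Call a round *initial* if it pulls some arm for the first time. There are at most $M$ initial rounds. Assume $\mathcal E$, and consider a round $t$ that is not initial. Every arm used by a profile in $\mathcal A$ has then been pulled before.

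Multiplying (6) by $\bar\mu_m\ge\mu_m>0$ and summing over $m$ gives $\mathrm{UCB}(\boldsymbol a^*)\ge U(\boldsymbol a^*)$. Lemma 2 gives $\mathrm{UCB}(\boldsymbol a^{(t)})\ge\mathrm{UCB}(\boldsymbol a^*)$. Hence

$$
r_t\le\mathrm{UCB}(\boldsymbol a^{(t)})-U(\boldsymbol a^{(t)}).
$$

The costs cancel in this difference. By (5), (7) and $0\le\bar P_{m,d}\le2$, a play $k$ with rank $d$ on arm $m$ contributes $\alpha_k$ times

$$
\bar\mu_m\bar P_{m,d}-\mu_mP_{m,d}
=(\bar\mu_m-\mu_m)\bar P_{m,d}+\mu_m(\bar P_{m,d}-P_{m,d})
\le(4\sigma+\mu_{\max})\,w_m.
$$

Summing over the plays yields

$$
r_t\le C/\sqrt{n_m},\qquad\text{where $m$ minimizes $n_m$ among the arms used by }\boldsymbol a^{(t)}.\tag{8}
$$

**Step III: All rounds.** Still on $\mathcal E$, charge each non-initial round with $r_t>0$ to one arm $m$ as in (8). Let $J_m$ be the number of rounds charged to $m$. Before the $j$-th of them, arm $m$ was pulled in an initial round and in $j-1$ charged rounds. So $n_m\ge j$, and that round costs at most $C/\sqrt j$. The non-initial rounds therefore cost at most

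$$
\sum_{m}\sum_{j=1}^{J_m}\frac{C}{\sqrt j}\le2C\sum_m\sqrt{J_m}.
$$

Since $\sum_mJ_m\le T$, Cauchy–Schwarz gives $\sum_m\sqrt{J_m}\le\sqrt{MT}$. If $J_m\ge1$, the last round charged to $m$ satisfies $\Delta\le r_t\le C/\sqrt{J_m}$, so also $\sum_m\sqrt{J_m}\le MC/\Delta$.

The initial rounds add at most $M\Delta_{\max}$. The complement of $\mathcal E$ adds at most $(3M/T)\,T\Delta_{\max}=3M\Delta_{\max}$ in expectation. ∎

### Proof of Corollary 5

**(i)** Use $\sum_k\alpha_k\le K\alpha_1$ and $4\sigma+\mu_{\max}\le2(\mu_{\max}+1)(2\sigma+1)$. These give

$$
2C\sqrt{MT}\le4\sqrt6\,G\le10\,G,\qquad 2MC^2/\Delta\le48(\mu_{\max}+1)^2H.
$$

**(ii)** If $\mu_{\max}\le2$, then $4\sigma+\mu_{\max}\le2(2\sigma+1)$, and the last bound improves to $2MC^2/\Delta\le48H$. It remains to handle the additive term.

If $\Delta_{\max}\le K\mu_{\max}$, then $4M\Delta_{\max}\le2M(1+d_{\max})K\mu_{\max}$, and both claims follow.

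Suppose instead that every finite cost is at most $\alpha_1\mu_{\max}$. By (1), $\Delta_{\max}\le2K\alpha_1\mu_{\max}$. Because $\mathrm{Reg}_T\le T\Delta_{\max}$ always holds, Theorem 4 remains true with $4M$ replaced by $\tau\triangleq\min\{T,4M\}$. From $\tau\le2\sqrt{MT}$ we get

$$
\tau\Delta_{\max}\le4G/\sqrt{\ln2}\le5G,
$$

so $\mathrm{Reg}_T\le15G$, which proves (3).

Also $\tau\le3M\ln T$, since $T\le3\ln T$ for $T\in\{2,3\}$ and $4\le3\ln T$ for $T\ge4$. For $\mu_{\max}\le2$ this gives

$$
\tau\Delta_{\max}\le\frac{\tau\Delta_{\max}^2}{\Delta}\le\frac{48MK^2\alpha_1^2\ln T}{\Delta}\le48H,
$$

so $\mathrm{Reg}_T\le96H$, which proves (4). ∎
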